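# Fair Column Subset Selection Without Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair column subset selection seeks one set of columns that reconstructs each of two groups of rows, with error measured against that group's best rank-$k$ approximation. Selecting for each group separately takes $2k$ columns. We study when this doubling can be avoided, and at what cost. In general it cannot: even if $k$ common columns have loss $1+\epsilon$, it is NP-hard to find $(2-\epsilon)k$ of the $n$ columns with loss at most $2^n$. Nevertheless, one deterministic polynomial-time algorithm avoids it in two settings. If the leverage scores of the groups are at total variation distance $\Delta$, the algorithm returns fewer than $k+\Delta+s$ columns with loss $2^{O(k/s)}$. If some $c$ columns have ridge-regularized loss at most $\kappa$, it returns fewer than $c+s$ columns with loss $(2\kappa)^{O(k/s)}$. Neither bound depends on the size of the matrix. Both exponents are optimal up to constant factors: the first even for groups with identical leverage scores, and the second unless P = NP.

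## 1 Introduction

Column subset selection (CSS) summarizes a data matrix by a few of its own attributes. For a single population, the trade-off between size and accuracy is well understood. Relative to the best rank-$k$ approximation, $k$ columns achieve error $\sqrt{k+1}$ [9], and $k+s-1$ columns achieve $\sqrt{1+k/s}$ [13].

Matakos, Ordozgoiti and Thejaswi [16] asked what happens when the same attributes must serve two populations, as when a single panel of medical tests is offered to men and women. They observed that groups supported on disjoint columns need $2k$ columns. They then studied a sufficient condition for small error: the selected columns should carry almost all the leverage of both groups. Their algorithm finds such a set within a factor of about $1.5$ of the minimum size.

That minimum can be $\Omega(n)$ even for identical groups, so the underlying question remains. *If the groups are similar, or if $k$ good common columns exist, can we do better than selecting separately?* We answer it with matching upper and lower bounds. Our contributions are as follows.

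- The existence of a good solution is not enough. Improving on the factor $2$ is NP-hard, even if exponential loss is allowed (Theorem 1).
- Similar leverage scores are enough. With $k+\Delta+\delta k$ columns, the loss can be bounded by a function of $\delta$ alone (Theorem 5). In particular, $k+\Delta+O(k/\log k)$ columns match the guarantee $\sqrt{k+1}$ of separate selection.
- A good solution with bounded coefficients is also enough. If $k$ columns have regularized loss $\kappa$, we find $(1+\delta)k$ columns with loss $(2\kappa)^{O(1/\delta)}$ (Theorem 5).
- Both exponents are tight (Theorems 2 and 3). A second group, even one with the same leverage scores as the first, raises the worst-case loss of $(1+\delta)k$ columns from $O(\delta^{-1/2})$ to $2^{\Theta(1/\delta)}$.

Section 2 reviews earlier work. Section 3 states the problem and proves the general hardness result. Section 4 introduces the two settings and their lower bounds. Section 5 gives the algorithm, and Section 6 concludes.

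## 2 Related Work

**Fair dimensionality reduction.** Samadi et al. [19] introduced min-max fair PCA, for which one extra dimension suffices with two groups. The algorithm of [16] builds on deterministic leverage-score sampling [18]. It can guarantee loss close to $1$, but may use nearly all columns. Ours uses far fewer columns in such cases and accepts a larger loss. Song et al. [20] treat many groups, with $O(k\log k)$ columns and approximation factor $O(k\log\log k\log n)$. Neither work guarantees fewer than $2k$ columns from the existence of $k$ good ones.

**Matroid intersection and determinants.** Leverage scores lie in a matroid base polytope. Edmonds' theorem [10] therefore gives at most $k+\Delta$ columns on which the top singular vectors of both groups have full rank. Rank alone gives no error bound, and our Corollary 1 is the sharp quantitative version.

Our relaxation follows Nikolov and Singh [17] and Anari and Oveis Gharan [2], who estimate optimal determinants within $e^{O(k)}$. Madan et al. [15] round such a relaxation through sparse fractional solutions. Algorithms that find $e^{O(k)}$-approximate solutions under partition or general matroid constraints have appeared recently [5, 21, 23, 24]. The one in [5] is driven by a potential, as ours is. We claim no novelty for this approximation factor. We need a variant that charges for the union of two bases, and prove it in Appendix A.

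**Constrained selection.** Bhaskara et al. [7] prove hardness of CSS under partition constraints on the columns. Bansal and Xu [4] do so for A- and E-optimal design. Our reductions also use a partition, encoded by one of the groups, but must withstand $\Omega(k)$ additional unconstrained columns.

## 3 Problem statement

The groups are matrices $A$ and $B$, each with $n$ columns and rank greater than $k$. We write $G$ for either group, $G_S$ for its columns indexed by $S\subseteq[n]$, and $\tau_G$ for the Frobenius error of its best rank-$k$ approximation. Define

$$\operatorname{loss}(S)=\max_{G\in\{A,B\}}\frac{\|G-G_SG_S^+G\|_F}{\tau_G}.$$

**Problem 1 (FairCSS-MinMax [16]).** Find a set $S$ of $k$ columns that minimizes $\operatorname{loss}(S)$.

We allow algorithms to return more than $k$ columns. Their running times count real arithmetic operations, with SVDs, exponentials and logarithms treated as exact. Our reductions output rational matrices of polynomial bit length.

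**Limitations.** Applying [9] to each group gives $2k$ columns with loss at most $\sqrt{k+1}$. The constant $2$ is optimal for efficient algorithms, even on inputs that need no extra columns.

**Theorem 1.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish the following cases.*

1. *Some $k$ columns have loss at most $1+\epsilon$.*
2. *Every set of at most $(2-\epsilon)k$ columns has loss greater than $2^n$.*

*Proof.* Fix an integer $d>3/\epsilon$. We reduce from label cover on a regular graph with $h$ vertices, constant degree and a constant alphabet. It is NP-hard to distinguish satisfiable instances from *no* instances, in which every labeling satisfies at most a fraction $1/(256d^2)$ of the edges [3, 11]. (Cloning vertices makes the biregular instances of [11] regular.)

**Tests.** In a no instance, a set of at most $dh$ vertex–label pairs contains satisfying labels for at most half of the edges. Indeed, vertices with more than $8d$ labels touch at most a quarter of the edges. Choosing a random available label at each vertex shows that at most another quarter have satisfying labels.

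We amplify this with a disperser, a standard device [22]. Take a constant-degree expander on the same vertices in which every set of at least $h/d$ vertices has more than $h/2$ neighbors. For each vertex $v$, create $d$ identical *tests*, each consisting of all label cover edges that touch an expander neighbor of $v$.

There are $m=dh$ tests. Each involves $O(1)$ vertices, and each vertex occurs in $O(1)$ tests. We may assume that every test has a satisfying labeling. Any $h$ tests together contain more than half of the edges. Hence, in a no instance,

$$\text{satisfying labelings of any $h$ tests use more than $m$ vertex–label pairs.}\tag{1}$$

**From labels to rank.** Properly color the edges of the test–vertex incidence graph with $O(1)$ positive integers $\chi(i,v)$. Put $\theta=m!+1$. For a satisfying labeling $\sigma$ of test $i$, define

$$g(i,\sigma)=\sum_{v\text{ in test }i}\theta^{(m+1)^{\chi(i,v)}}e_{v,\sigma(v)},$$

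where the $e_{v,a}$ are coordinate vectors. We claim that in a no instance, any choice $g(1,\sigma_1),\dots,g(m,\sigma_m)$ has rank greater than $m-h$.

Match tests to the pairs they use, greedily and in decreasing order of color. Unmatched tests use only matched pairs, of which there are at most $m$. By (1), fewer than $h$ tests are unmatched.

Consider the square submatrix on the matched tests and pairs. Each color class is a matching, so the greedy procedure takes every available edge of each color. At the highest color where another perfect matching differs from the greedy one, it therefore has fewer edges. Thus the greedy matching contributes the unique largest power of $\theta$ to the determinant. Since $\theta>m!$, the determinant is nonzero. This proves the claim.

**The two groups.** Set $k=m+h$ and $p=k+d(k+1)$. Using further coordinate vectors $t_1,\dots,t_m$ and $f_1,\dots,f_p$, define the columns as follows.

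| Column | In $A$ | In $B$ |
|---|---|---|
| test $(i,\sigma)$ | $t_i+g(i,\sigma)$ | $Kt_i$ |
| pair $(v,a)$ | $e_{v,a}$ | $0$ |
| target $i$ | $Kt_i$ | $0$ |
| noise $j$ | $\vartheta f_j$ | $\vartheta f_j$ |

Here $\vartheta$ is an integer whose square bounds the total squared norm of the test and pair columns of $A$. We choose $K$ below. Whatever its value, $(p-k)\vartheta^2\le\tau_G^2\le(p+1)\vartheta^2$.

A labeling that satisfies all edges selects $m$ test columns and $h$ pair columns. In both groups these span every $t_i$. Their squared loss is at most $(p+1)/(p-k)=1+1/d$.

Now consider a no instance. The span of $G_S$ does not depend on $K$ and is generated by integer vectors of polynomial bit length. If it misses $t_i$, its distance from $t_i$ is at least $2^{-\operatorname{poly}(n)}$. So for a large enough $K=2^{\operatorname{poly}(n)}$, any set $S$ with loss at most $2^n$ spans every $t_i$ in both groups.

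Group $B$ then forces $S$ to contain a column $(i,\sigma_i)$ for every test. The span of $A_S$ contains all $t_i$ and all $g(i,\sigma_i)$. By the claim,

$$|S|>2m-h=\frac{2d-1}{d+1}k>(2-\epsilon)k.\qquad\square$$

## 4 Leverage distance and stable subsets

We now describe two ways around Theorem 1, and the limits of each. Let $V_G\in\mathbb R^{k\times n}$ have the top $k$ right singular vectors of $G$ as its rows. The leverage score $\ell_j^G$ is the squared norm of its $j$-th column.

**Definition 1 (Leverage distance).** The leverage distance of the groups is $\Delta=\frac12\sum_j|\ell_j^A-\ell_j^B|$.

The scores of each group sum to $k$. Hence $0\le\Delta\le k$ and $\sum_j\max\{\ell_j^A,\ell_j^B\}=k+\Delta$.

**Definition 2 (Stable subset).** A set $S$ is *$\kappa$-stable* if for each group $G$ there is a matrix $X$ with

$$\frac{\|G-G_SX\|_F^2}{\tau_G^2}+\frac{\|X\|_F^2}{k}\le\kappa^2 .$$

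Let $c_\kappa$ be the smallest size of such a set, or $\infty$ if none exists.

The left side is the expected squared relative error when each selected column receives independent centered noise of mean squared norm $\tau_G^2/k$. The sets considered in [16] carry leverage at least $k-\epsilon$ in both groups. They are $\sqrt{3/(1-\epsilon)}$-stable, as the choice $X=(V_G)_S^+V_G$ shows.

Both lower bounds use the following conversion from poor conditioning to reconstruction error.

**Lemma 1.** *Let $H\in\mathbb R^{k\times n}$ have rank $k<n$, and let $G=\begin{pmatrix}H\\ \vartheta I_n\end{pmatrix}$, with $\vartheta>0$, be its lift. Then $\tau_G^2=(n-k)\vartheta^2$, and $V_G$ has the same row space as $H$. If $z$ is a unit vector with $\|H_S^\top z\|\le\sigma$, then*

$$\|G-G_SG_S^+G\|_F\ge\vartheta\,\frac{\|H^\top z\|-\sigma}{\vartheta+\sigma}.$$

*Proof.* The first two claims follow from $G^\top G=H^\top H+\vartheta^2I$. Let $\xi$ agree with $H^\top z$ on $S$ and vanish elsewhere. The vector $y=(\vartheta z,-\xi)$ has norm at most $\vartheta+\sigma$ and satisfies $G^\top y=\vartheta(H^\top z-\xi)$. It is thus orthogonal to the columns of $G_S$, and the error is at least $\|G^\top y\|/\|y\|$. $\square$

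**Similar groups.** The term $\Delta$ cannot be removed. Lift two matrices whose rows are coordinate vectors, with exactly $k-\Delta$ rows in common. As $\vartheta\to0$, bounded loss requires $k+\Delta$ columns. The next theorem shows that extra columns are needed even when $\Delta=0$. A *transversal* of a partition contains exactly one element of each part.

**Theorem 2.** *Let $s\ge1$ and $k\ge14s$ be integers, and put $L=\lfloor(k-2s)/(6s)\rfloor$. There are two groups with identical leverage scores for which every set $S$ of fewer than $k+s$ columns satisfies*

$$\operatorname{loss}(S)^2\ge\frac{2^L}{96(L+1)}.$$

*Proof.* We first build a block of dimension $3L+1$. Its coordinate vectors are a root $e_0$ and $e_{t,i}$ for $t\in[3]$ and $i\in[L]$. Write $e_{t,0}=e_0$. The columns form $3L+1$ parts. For each $(t,i)$ there is a part with the two vectors

$$\sqrt{1/3}\,e_{t,i-1}\pm\sqrt{2/3}\,e_{t,i}.$$

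The last part has the four vectors $(e_{1,L}\pm e_{2,L}\pm e_{3,L})/\sqrt3$. Divide every vector by the square root of the size of its part. The outer products now sum to the identity, because the cross terms cancel and each coordinate receives total weight $1$.

For any transversal of the block, set $z_0=1$ and $z_{t,i}=\pm2^{-i/2}$. Choose the signs successively so that $z$ is orthogonal to the selected vector of every part $(t,i)$. Its inner product with the last selected vector has magnitude at most $\sigma=2^{-L/2}\le1/2$. This remains true after normalizing $z$.

Let $H_A$ be the direct sum of $2s$ blocks and an identity matrix that brings the dimension to $k$. The identity columns are singleton parts. Let $H_B$ have one row per part, equal to the normalized indicator of that part. Both matrices have orthonormal rows. In both, a column's squared norm is the reciprocal of the size of its part. Their lifts $A,B$, with $\vartheta=\sigma/n$, therefore have identical leverage scores.

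If $S$ misses a part, Lemma 1 gives error at least $1$ in $B$, so $\operatorname{loss}(S)^2\ge2^L$. Otherwise $S$ is a transversal on at least $s$ blocks. By Lemma 1, each of these contributes squared error at least $\vartheta^2/(16\sigma^2)$ in $A$. Dividing their sum by $\tau_A^2=2s(3L+3)\vartheta^2$ proves the bound. $\square$

With three groups, identical leverage scores no longer allow $(1+\delta)k$ columns. Index four columns by the even-weight vectors $x\in\{0,1\}^3$, and give group $i$ the column $e_{x_i}/\sqrt2\in\mathbb R^2$. Any two columns coincide in some group. After taking direct sums and lifts, bounded loss requires $3k/2$ columns.

**Stable solutions.** When a stable solution exists, the corresponding obstruction is computational.

**Theorem 3.** *There is a constant $c_0>0$ such that, for every sufficiently small fixed $\delta>0$, it is NP-hard to distinguish the following cases, given $A,B,k$ and $\kappa\ge2^n$.*

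1. *Some $k$ columns are $\kappa$-stable.*
2. *Every set of at most $(1+\delta)k$ columns has loss greater than $\kappa^{c_0/\delta}$.*

*Proof.* Consider a 3CNF formula with $h$ variables, each occurring five times, and $m=5h/3$ clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from *no* instances, in which every assignment falsifies at least $\gamma m$ clauses [11]. Put $r=\lceil\gamma h/3\rceil$, $L=\lfloor\gamma/(12\delta)\rfloor$ and $k=L(m+2h)$. Then $\delta k<r$.

For each layer $t\in[L]$, take coordinate vectors $c_i^t$ for the clauses and $e_l^t$ for the literals. The columns of $H$ form the following $k$ parts.

- Clause $i$ in layer $t$ has the vectors $c_i^t-e_l^t$, one for each of its literals $l$.
- Variable $x$ in layer $t$ has the vectors $e_x^t$ and $e_{\neg x}^t$.
- Variable $x$ in layer $t$ also has a singleton part, the *link* $e_x^t+e_{\neg x}^t-K\sum_i(Q_t)_{ix}c_i^{t+1}$. The sum is omitted for $t=L$.

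Here $(Q_t)_{ix}=\theta_t^{ix}$ for $i\in[m]$ and $x\in[h]$. The integers $\theta_t$ and $K$ are chosen below. Let $A$ and $B$ be the lifts, with $\vartheta=K^{-L}$, of $H$ and of the incidence matrix of the partition.

A transversal $S_0$ chooses, in each layer, a true literal of every variable and one literal of every clause. Let $T_t\in\{0,1\}^{h\times m}$ have a one at $(x,i)$ when clause $i$ chooses the false literal of $x$ in layer $t$.

To express $\sum_iu_ic_i^t$ in the selected columns, use coefficients $u$ on the clause columns and $T_tu$ on the links, and cancel the true literals with variable columns. The remainder is $KQ_tT_tu$ on the clause coordinates of the next layer. Literal vectors are expressed in the same way. So $H_{S_0}$ is invertible, and its inverse contains the block

$$K^{L-1}T_LQ_{L-1}T_{L-1}\cdots Q_1T_1.\tag{2}$$

In a no instance, each $T_t$ has at least $r$ nonzero rows with disjoint supports, and hence rank at least $r$. We choose the $\theta_t$ to preserve this rank, using the matrices $Q_t$ as rank extractors in the manner of [12].

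Let $Y\in\mathbb Z^{r\times m}$ and $X\in\mathbb Z^{h\times r}$ have rank $r$, and expand $\det(YQ_tX)$ by Cauchy–Binet. The minor of $Q_t$ on increasing indices $(i_a)$ and $(x_a)$ is monic in $\theta_t$, of degree $\sum_ai_ax_a$. The lexicographically last column basis of $Y$ dominates all its other column bases coordinatewise, and likewise for the row bases of $X$. So the expansion has a unique term of top degree. The determinant is therefore nonzero once $\theta_t$ exceeds $1$ plus the magnitude of every coefficient.

Apply this successively, with $Y$ taken from the rows of $T_{t+1}$ and $X$ from the columns of the preceding product. Since $L$ is constant, integers $\theta_t$ of polynomial bit length ensure that (2) has rank at least $r$ for every transversal of a no instance. Below, $\Xi$ denotes bounds of size $2^{\operatorname{poly}(n)}$ that do not depend on $K$.

If the formula is satisfiable, choose $S_0$ with all $T_t=0$. Then $\|H_{S_0}^{-1}H\|_F\le\Xi K^2$. Using this coefficient matrix, and its analogue for $B$, shows that $S_0$ is $\Xi K^2$-stable.

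In a no instance, let $|S|<k+r$. If $S$ misses a part, Lemma 1 gives loss at least $K^L/\sqrt n$. Otherwise $S$ contains a transversal $S_0$. An integer matrix $P$ of rank at least $r$ has $\sigma_r(P)\ge\|P\|_2^{1-r}$. By (2), $H_{S_0}^\top$ thus has norm at most $\Xi K^{1-L}$ on some $r$-dimensional subspace. This subspace contains a unit vector $z$ orthogonal to the columns indexed by $S\setminus S_0$.

Every coordinate vector is a sum of at most two columns of $H$, so $\|H^\top z\|\ge1/(2\sqrt k)$. For large $K$, Lemma 1 gives loss at least $K^{L-1}/\Xi$. Finally, take $K\ge2^n$ sufficiently large, of polynomial bit length, and set $\kappa=K^3$. The loss exceeds $\kappa^{(L-2)/3}$. $\square$

## 5 Fair volume maximization

Our algorithm has two stages. First it chooses a basis of large volume for each group, paying a price $\Lambda$ for every column in their union. Large volume still permits a few very small singular values, so it then adds columns to repair those directions. Each bad direction has already cost $4\Lambda$ in log-determinant, which pays for the four columns that repair it.

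A *weighted frame* is a matrix $W\in\mathbb R^{k\times N}$ with orthonormal rows, together with positive weights satisfying

$$\|w_j\|^2\le\omega_j\le1,\qquad\sum_j\omega_j\le4k.$$

Let $U$ have columns $u_j=w_j/\sqrt{\omega_j}$. We take one weighted frame per group, with a common $N\ge n$. Index $j$ has price $\lambda_j=\Lambda$ if $j\le n$, and $\lambda_j=0$ otherwise. Define

$$\Psi(x,q)=\sum_G\log\det\sum_jx_j^Ge^{-q_j^G}u_j^G(u_j^G)^\top,\qquad\mathcal R=\sup_x\min_q\Psi(x,q).$$

Here $x^G,q^G\in\mathbb R^N_{\ge0}$, with $\sum_jx_j^G=k$ and $q^A+q^B=\lambda$. Thus $q$ divides the price of each column between the groups.

**Lemma 2.** *There is an absolute constant $C_0$ such that, in deterministic time $\operatorname{poly}(N,\Lambda)$, one can find $k$-sets $I_A,I_B$ with*

$$\sum_G\log\big(\det U^G_{I_G}\big)^2-\Lambda\,|(I_A\cup I_B)\cap[n]|\ge\mathcal R-C_0k.$$

The proof is in Appendix A. The repair stage uses the following extension of the barrier method of [6].

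**Theorem 4 (Dual-set sparsification [8]).** *Suppose $\sum_{j=1}^Nv_jv_j^\top=I_r$ and $\sum_{j=1}^Ny_jy_j^\top=I_d$. For $r<t\le N$, one can compute in deterministic polynomial time weights $\sigma_j\ge0$, at most $t$ of them nonzero, with*

$$\sum_j\sigma_jv_jv_j^\top\succeq(1-\sqrt{r/t})^2I,\qquad\sum_j\sigma_jy_jy_j^\top\preceq(1+\sqrt{d/t})^2I.$$

**Lemma 3.** *Given a weighted frame and a subspace $Z\subseteq\mathbb R^k$ of dimension $r\ge1$, one can find in polynomial time a set $J$ of at most $4r$ indices and coefficients $t_j\in[0,1]$ such that $M'=\sum_{j\in J}t_ju_ju_j^\top$ satisfies*

$$M'\preceq I,\qquad z^\top M'z\ge\frac r{52k}\|z\|^2\quad\text{for all }z\in Z.$$

*Proof.* Pack the indices into bins of $\omega$-weight at most $1$, merging bins whenever possible. At most one bin has weight at most $1/2$, so there are at most $8k$ bins. Put $y_j=(w_j,\sqrt{\omega_j}\,e_{\operatorname{bin}(j)})\in\mathbb R^{9k}$. Both diagonal blocks of $Y=\sum_jy_jy_j^\top$ are at most $I$, so $Y\preceq2I$.

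Apply Theorem 4 with $t=4r$ to the projections of the $w_j$ onto $Z$ and to the vectors $(Y^+)^{1/2}y_j$ in the range of $Y$. If $4r>N$, take all $\sigma_j=1$ instead. Then $\sum_j\sigma_j\langle w_j,z\rangle^2\ge\|z\|^2/4$ on $Z$, and

$$\sum_j\sigma_jy_jy_j^\top\preceq2\Big(1+\sqrt{9k/(4r)}\Big)^2I\preceq\frac{13k}{r}I.$$

Set $t_j=\sigma_j\omega_jr/(13k)$. The two diagonal blocks of the last inequality give $M'\preceq I$ and $t_j\le1$. $\square$

> **Algorithm 1: FairVolume**
>
> **Input:** two weighted frames, an integer $1\le s\le k$, and $b\ge1$.
>
> 1. Set $\Lambda=2(b+C_0+2)k/s$ and $\eta=e^{-4\Lambda}$.
> 2. Compute $I_A,I_B$ by Lemma 2.
> 3. For each group $G$, let $r_G$ count the eigenvalues of $M_G=U^G_{I_G}(U^G_{I_G})^\top$ below $\eta$.
>    - If $r_G=0$, set $S_G=I_G$.
>    - Otherwise, apply Lemma 3 to the span $Z$ of the bottom $\min\{k,\,r_G+\lceil s/16\rceil-1\}$ eigenvectors, and set $S_G=I_G\cup J$.
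> 4. Return $S=(S_A\cup S_B)\cap[n]$.

**Lemma 4.** *If $\mathcal R\ge-\Lambda c-bk$, then $|S|<c+s$. Moreover, for each group, $|S_G|\le5k$ and*

$$\sum_{j\in S_G}u_j^G(u_j^G)^\top\succeq\zeta I,\qquad\zeta=e^{-O(bk/s)}.$$

*Proof.* Since $\operatorname{tr}M_G\le k$, we have $\log\det M_G\le k-4\Lambda r_G$. Lemma 2 now gives

$$|(I_A\cup I_B)\cap[n]|+4(r_A+r_B)\le c+\frac{(b+C_0+2)k}{\Lambda}=c+\frac s2.$$

The repairs add at most $4(r_A+r_B)+8(\lceil s/16\rceil-1)$ indices. The last term is less than $s/2$, so $|S|<c+s$. Also $|S_G|\le k+4k$.

The spectral bound is immediate if $r_G=0$. Otherwise $\dim Z\ge s/16$, so the quadratic form of $M'$ is at least $\gamma=s/(832k)$ on unit vectors of $Z$. Write a unit vector as $\xi=z+z'$ with $z\in Z$ and $z'\perp Z$.

If $\|z'\|\ge\sqrt\gamma/2$, then $\xi^\top M_G\xi\ge\eta\gamma/4$. If not, then $\|z\|\ge\sqrt3/2$, and

$$\|M'^{1/2}\xi\|\ge\sqrt\gamma\,\|z\|-\|z'\|\ge\sqrt\gamma/3.$$

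The sum over $S_G$ dominates each of $M_G$ and $M'$. Hence we can take $\zeta=\eta\gamma/9$. $\square$

It remains to bound $\mathcal R$. The function $y\mapsto\log\det(W\operatorname{diag}(e^y)W^\top)$ is convex, by Cauchy–Binet. At the origin it has value $0$ and gradient $(\|w_j\|^2)_j$. Taking $x^G$ proportional to $\omega^G$ therefore gives

$$\mathcal R\ge-\Lambda\sum_{j\le n}\max\{\|w_j^A\|^2,\|w_j^B\|^2\}-2k\log4.\tag{3}$$

We can now prove the main result.

**Theorem 5.** *Given $A,B,k$, a number $\kappa\ge1$ and an integer $1\le s\le k$, a deterministic algorithm finds a set $S$ with*

$$|S|<\min\{k+\Delta,\;c_\kappa\}+s,\qquad\operatorname{loss}(S)\le(2\kappa)^{O(k/s)}.$$

*The implied constant is absolute. The running time is polynomial in the dimensions and in $\log\kappa$.*

*Proof.* **The frames.** Fix a group and write $G=YF+E$. Here $Y$ holds the top $k$ left singular vectors, $F=\Sigma V_G$, and $\|E\|_F=\tau_G$. Put $\nu=\tau_G^2/k$ and $C=(\Sigma^2+\nu I)^{1/2}$. With $N=n+k$, define

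$$W=C^{-1}\begin{pmatrix}F&\sqrt\nu I_k\end{pmatrix},\qquad\omega_j=\min\Big\{1,\ \ell_j^G+\frac{\|E_j\|^2}{\nu}+\frac kn\Big\}\quad(j\le n).$$

Give the last $k$ indices weight $1$. This is a weighted frame, and $\|w_j\|^2\le\ell_j^G$ for $j\le n$. Run Algorithm 1 with $b=2\log(4+4\kappa^2)$.

**The number of columns.** By (3), $\mathcal R\ge-\Lambda(k+\Delta)-bk$. By Lemma 4, it suffices to show that also $\mathcal R\ge-\Lambda c_\kappa-bk$ when $c_\kappa<k+\Delta\le2k$.

Let $S^*$ be a smallest $\kappa$-stable set, and let $T^*$ consist of $S^*$ and the last $k$ indices. The matrix $M=\sum_{j\in T^*}w_jw_j^\top$ equals $C^{-1}(F_{S^*}F_{S^*}^\top+\nu I)C^{-1}$. The ridge regression formula gives

$$\begin{aligned}\operatorname{tr}M^{-1}&\le k+\operatorname{tr}\big(F^\top(F_{S^*}F_{S^*}^\top+\nu I)^{-1}F\big)\\&=k+\min_X\Big(\frac{\|F-F_{S^*}X\|_F^2}{\nu}+\|X\|_F^2\Big)\le k(1+\kappa^2).\end{aligned}$$

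The last step uses $F=Y^\top G$ and stability. By the AM–GM inequality, $\det M\ge(1+\kappa^2)^{-k}$.

Take $x^G$ uniform on $T^*$, so that its nonzero entries are at least $1/3$. We have $u_ju_j^\top\succeq w_jw_j^\top$. By Cauchy–Binet, the factors $e^{-q_j^G}$ reduce the log-determinant by at most $\sum_{j\in S^*}q_j^G$. Summing over the groups gives, for every $q$,

$$\Psi(x,q)\ge-\Lambda c_\kappa-2k\log(3+3\kappa^2)\ge-\Lambda c_\kappa-bk.$$

**The loss.** Put $H=U_{S_G}^+C^{-1}F$. Lemma 4 gives $CU_{S_G}H=F$ and $\|H\|_2^2\le1/\zeta$. Since $H$ has rank at most $k$, also $\|H\|_F^2\le k/\zeta$.

Let $T=S_G\cap[n]$. Form $X$ from the rows of $H$ indexed by $T$, dividing row $j$ by $\sqrt{\omega_j}$. The other rows of $H$ multiply columns of $\sqrt\nu I_k$, so

$$\|F-F_TX\|_F^2\le\nu k/\zeta=\tau_G^2/\zeta.$$

The choice of weights gives

$$\|E_TX\|_F^2\le\frac1\zeta\sum_{j\in T}\frac{\|E_j\|^2}{\omega_j}\le\frac1\zeta\sum_{j\in T}\big(\|E_j\|^2+\nu\big)\le\frac{6\tau_G^2}{\zeta}.$$

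Thus $\|G-G_TX\|_F\le(1+4/\sqrt\zeta)\tau_G$. Since $T\subseteq S$ and $b=O(\log2\kappa)$, the theorem follows. $\square$

Taking $\kappa=1$ gives fewer than $k+\Delta+s$ columns with loss $2^{O(k/s)}$ on every input, matching Theorem 2. When $c_\kappa\le k$, taking $s=\max\{1,\lfloor\delta k\rfloor\}$ matches Theorem 3.

The algorithm also gives the kind of conditioning guarantee sought in rank-revealing factorizations, for both groups at once.

**Corollary 1.** *Let $V_A,V_B\in\mathbb R^{k\times n}$ have orthonormal rows and leverage distance $\Delta$. For every integer $1\le s\le k$, one can find in polynomial time a set $S$ of fewer than $k+\Delta+s$ columns such that, for both groups,*

$$\sigma_k\big((V_G)_S\big)\ge2^{-O(k/s)}\sqrt{k/n}.$$

*Proof.* Use $W=V_G$, $N=n$, $\omega_j=\min\{1,\ell_j^G+k/n\}$ and $b=2\log4$. Apply (3) and Lemma 4, noting that $\omega_j\ge k/n$. $\square$

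The matrices $H_A,H_B$ in Theorem 2 show that this exponent is also sharp.

## 6 Conclusion

For two groups, no efficient algorithm improves on the factor $2$ of separate selection in general, unless P = NP. Similar leverage scores or a stable solution bring the factor down to $1+\delta$, and in both settings we determined the resulting loss up to a constant in the exponent. Our constants and polynomial running times are large, and the hardness reductions use entries of exponential range. A practical algorithm, and a version of Theorem 3 for constant $\kappa$, remain open.

## Appendix A. Proof of Lemma 2

We maintain a fractional basis for each group and move the two together until both are integral. Throughout, "polynomial" means polynomial in $N$ and $\Lambda$.

**Distributions on bases.** For one group, let $\mu_*(I)=\det(U_I)^2/\det(UU^\top)$, a probability distribution on $k$-sets. We will force some indices into or out of $I$. Let $\mathcal B$ be the family of bases consistent with these decisions, and let $E$ be the set of undecided indices. For $y\in\mathbb R^E$, define

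$$g(y)=\log\sum_{I\in\mathcal B}\mu_*(I)e^{y(I\cap E)},\qquad\mu_y(I)=\mu_*(I)e^{y(I\cap E)-g(y)}\quad(I\in\mathcal B),$$

where $y(T)=\sum_{j\in T}y_j$.

Forcing a column out deletes it, and forcing it in projects the other columns orthogonally to it. So $\mu_y$ induces a determinantal measure on $E$ [14]. That is, for some orthogonal projection $P$, its marginals and covariance are

$$\pi_j=P_{jj},\qquad L=\nabla^2g(y)=\operatorname{diag}(\pi)-(P_{ij}^2)_{i,j}.$$

Thus $L$ is the Laplacian of a graph with edge weights $P_{ij}^2$ and degrees $\pi_j(1-\pi_j)$.

**Lemma 5.** *Suppose $0<\pi_j<1$ for all $j\in E$, and let $\rho>0$. Each inequality below holds on a subspace of $\mathbb R^E$ that is orthogonal to the all-ones vector and has at least the stated dimension.*

1. *Dimension $\frac34(|E|-8k)$:* $\;z^\top(L+\rho I)^{-1}z\le\sum_j(1/\pi_j+8)z_j^2$.
2. *Dimension $\frac12|E|$:* $\;z^\top(L+\rho I)^{-1}z\le\sum_j2z_j^2/(\pi_j(1-\pi_j))$.

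*Proof.* Suppose that $p^\top Lp\ge\sum_{j\in T}\gamma_jp_j^2$ on a subspace of vectors $p$ supported on $T$, with all $\gamma_j>0$. The map $p\mapsto z=Lp$ is injective there, and its image is orthogonal to the all-ones vector. Applying Cauchy–Schwarz to $p^\top Lp=\sum_{j\in T}p_jz_j$ gives

$$z^\top(L+\rho I)^{-1}z\le p^\top Lp\le\sum_{j\in T}z_j^2/\gamma_j.$$

For part 1, take $T=\{j:\pi_j\le1/8\}$, so $|T|\ge|E|-8k$. The matrix $(P_{ij}^2/(\pi_i\pi_j))_{i,j\in T}$ is positive semidefinite with unit diagonal. At most $|T|/4$ of its eigenvalues exceed $4$. Hence $\sum_{i,j}P_{ij}^2p_ip_j\le4\sum_j\pi_j^2p_j^2$ on a subspace of dimension at least $3|T|/4$. There we can use $\gamma_j=\pi_j(1-4\pi_j)$, and $1/\gamma_j\le1/\pi_j+8$.

For part 2, let $T$ be the larger side of a maximum cut of the graph. Every vertex has at least half its degree across the cut. By diagonal dominance, $\gamma_j=\pi_j(1-\pi_j)/2$ works for all $p$ supported on $T$. $\square$

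**The potential.** For each group we keep a vector $a\in[0,1]^N$ that equals the forced value at every decided index. For a small $\rho>0$, define

$$J(a)=\max_{y\in\mathbb R^E}\Big(\langle a_E,y\rangle-g(y)-\frac\rho2\|y\|^2\Big).$$

At the maximizer, $a_E=\pi+\rho y$. Consequently

$$J(a)=\mathrm{KL}(\mu_y\|\mu_*)+\frac{\|a_E-\pi\|^2}{2\rho}\ge0,\qquad\nabla^2J(a)=(L+\rho I)^{-1}.\tag{4}$$

The third derivatives of $g$ are central moments of bounded variables, so those of $J$ are at most $\operatorname{poly}(N)/\rho^3$. If $a$ is the marginal vector of a distribution $\mu$ on $\mathcal B$, the Gibbs inequality gives

$$J(a)\le\mathrm{KL}(\mu\|\mu_*).\tag{5}$$

Our potential is

$$\Theta=\sum_G\Big(J_G(a^G)-\sum_j\varphi(a_j^G)\Big)+\sum_j\lambda_j\max\{a_j^A,a_j^B\}.$$

Put $f=|E_A|+|E_B|$. We begin with $\varphi(t)=t\log t+5t^2$. As soon as $f\le48k$, we switch to

$$\varphi(t)=3t\log t+3(1-t)\log(1-t).$$

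Both functions vanish at $0$ and are bounded by $5$ in magnitude. At the switch, at most $50k$ coordinates are nonzero, so $\Theta$ increases by $O(k)$.

**Initialization.** Restrict $x$ to $x_j^G\ge k/(2N)$. Averaging any $x$ with the uniform vector shows that this lowers $\mathcal R$ by at most $2k\log2$.

Let $\mu^G(I)$ be proportional to $\mu_*^G(I)\prod_{j\in I}x_j^Ge^{-q_j^G}$, with marginals $\pi^G$. The function $\Psi$ is concave in $x$ and convex in $q$. Its partial derivatives $\pi_j^G/x_j^G$ and $-\pi_j^G$ are polynomially bounded. Averaged projected gradient descent–ascent therefore finds, in polynomial time, an $x$ with

$$\min_q\Psi(x,q)\ge\mathcal R-2k\log2-1.$$

The Hessian in $q$ has norm at most $1$. With $x$ fixed, projected gradient descent thus finds, in polynomial time, a $q$ whose first-order optimality gap satisfies

$$\sum_j\lambda_j\max\{\pi_j^A,\pi_j^B\}-\sum_G\langle\pi^G,q^G\rangle\le1.\tag{6}$$

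Start with $a^G=\pi^G$ and all indices undecided. Writing $D=\sum_G\log\det(U^G(U^G)^\top)$, we have

$$\sum_G\mathrm{KL}(\mu^G\|\mu_*^G)=D-\Psi(x,q)+\sum_G\langle\pi^G,\log x^G-q^G\rangle.$$

Also $\sum_j\pi_j^G\log(\pi_j^G/x_j^G)\ge0$, since both vectors sum to $k$. Together with (5) and (6), this bounds the initial potential:

$$\Theta_0\le D-\mathcal R+2k\log2+2.\tag{7}$$

The factors $x_j^Ge^{-q_j^G}$ differ by a ratio of at most $2Ne^\Lambda$, so each initial divergence is at most $k(\Lambda+\log2N)$. Hence $\Theta_0$ is polynomially bounded.

We will maintain $\Theta\le\Theta_0+O(k)$. This implies $J_G\le\Gamma$ for a polynomial $\Gamma$ that does not depend on $\rho$. Choose a sufficiently small inverse polynomial $\varepsilon$, and set $\rho=\varepsilon^4/(32\Gamma)$. By (4), every undecided coordinate satisfies

$$|a_j-\pi_j|\le\varepsilon^2/4.\tag{8}$$

While $f>0$, we take one of the following two steps.

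**Fixing an index.** Suppose an undecided $a_j^G$ lies outside $[\varepsilon,1-\varepsilon]$. Force it to the nearer of $0$ and $1$ in group $G$. Let $\mu'$ be $\mu_y$ conditioned on this event, and replace $a^G$ by the marginals of $\mu'$.

By (8), the event has probability $p\ge1-2\varepsilon$, and every coordinate changes by at most $3\varepsilon$. Splitting the divergence over the event and its complement gives

$$p\,\mathrm{KL}(\mu'\|\mu_*)\le\mathrm{KL}(\mu_y\|\mu_*)-p\log p-(1-p)\log(1-p).$$

Both choices of $\varphi$ are Hölder continuous with exponent $1/2$. By (4) and (5), $\Theta$ therefore increases by $O((\Gamma+N\Lambda+N)\sqrt\varepsilon)$. We choose $\varepsilon$ to make this at most $1/(2N)$. There are at most $2N$ fixing steps, so together they add at most $1$.

**Moving.** Otherwise, all undecided coordinates lie in $[\varepsilon,1-\varepsilon]$. Call a direction $(z^A,z^B)\in\mathbb R^{E_A}\times\mathbb R^{E_B}$ *admissible* if $z_j^A=z_j^B$ on $E_A\cap E_B$. This imposes at most $f/2$ equations. Along an admissible unit direction, the price term of $\Theta$ is affine within distance $\varepsilon/2$ of the current point.

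There is a nonzero admissible direction whose two components lie in the subspaces of Lemma 5.

- Before the switch, use part 1. The total dimension is at least $\frac34(f-16k)>f/2$.
- After the switch, use part 2. The total dimension is at least $f/2$. If $E_A\ne E_B$, there are fewer than $f/2$ equations. If $E_A=E_B$, one equation is redundant, because both components sum to zero.

In the two phases, $\varphi''(a)$ equals $1/a+10$ and $3/(a(1-a))$, respectively. Comparing with Lemma 5, and using (4) and (8), shows that $\Theta$ has second derivative at most $-1$ along some admissible unit direction. We find such a direction as a bottom eigenvector of the Hessian restricted to admissible directions. In particular, no maximum cut is computed.

The third derivative is polynomially bounded within distance $\varepsilon/2$. So for an inverse polynomial step length $t\le\varepsilon/2$, one of the two signs decreases $\Theta$ by at least $t^2/4$. We take that step. Since $\Theta\ge-10N$, there are polynomially many moves.

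Each step needs the maximizer that defines $J$. This is a smooth, $\rho$-strongly concave problem, which gradient ascent solves to accuracy $2^{-d}$ in time polynomial in $N$, $1/\rho$ and $d$. The estimates for both kinds of step have inverse polynomial slack, so this precision suffices.

**Termination.** When $f=0$, each family $\mathcal B_G$ consists of one basis $I_G$. Then $J_G=-\log\mu_*^G(I_G)$ and all terms $\varphi(a_j^G)$ vanish, so

$$\Theta=D-\sum_G\log\big(\det U^G_{I_G}\big)^2+\Lambda\,|(I_A\cup I_B)\cap[n]|.$$

Only the switch and the fixing steps can increase the potential, by $O(k)$ in total. Combining this with (7) proves Lemma 2. $\square$
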